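# Learning the Best Team without Knowing the Production Function: Exact Regret and a Matroid Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsourcing platform may know that abler workers perform stochastically better without knowing the production function that maps ability to performance. We determine what this ignorance costs. Performances are independent, stationary and bounded. The team utility is known, continuous and strictly increasing, and no feasible team contains another. First, we find the optimal coefficient of $\log n$ in the $n$-task regret at every instance with a unique best team, when the performance laws are unrestricted, totally ordered by stochastic dominance, or totally ordered by likelihood ratio. Second, we prove a dichotomy over regular production functions with monotone likelihood ratios. Suppose that the teams that can be uniquely best are the bases of a matroid, and that the utility treats exchanged workers alike. Then one policy matches the optimal coefficient of a platform that knows the production function, at every interior instance with a unique best team. In every other case, ignorance costs an unbounded factor. The results are asymptotic, and no polynomial running time is claimed.

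**Index Terms**—Spatial crowdsourcing, worker selection, online learning, stochastic dominance, matroids.

## I. INTRODUCTION

A spatial crowdsourcing platform learns about workers by hiring them. Yang *et al.* [1] model this process with a *production function*, common to all workers, that turns effort and skill into a distribution of performance. They assume only that it is monotone in the sense of first-order stochastic dominance (FOSD). Their algorithm selects a team greedily from upper confidence bounds on mean performance, and so makes no use of the production function.

This raises a basic question. *How much better could the platform do if it knew the production function?* Three obstacles stand in the way of an answer.

1) An order assumption defines a nonconvex, infinite-dimensional model with unbounded likelihood ratios. The general theories of optimal exploration reviewed below do not cover such models.

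2) The value of a team can depend on the whole performance distribution of each member.

3) The platform observes its best team very often, but this reveals the production function at only finitely many points.

This paper answers the question for independent, stationary workers and known, continuous, strictly increasing utilities. Regret is measured against the best team, with no approximation factor. There are three contributions.

1) **Exact regret.** For every weakly closed model we attain the Graves–Lai coefficient in which ties count as alternatives, at each instance with a unique best team. For unrestricted, FOSD-ordered and likelihood-ratio-ordered workers, this is exactly optimal (Theorem 1). For arbitrary closed models, the qualification about ties cannot be removed (Remark 1).

2) **A dichotomy.** We classify all platforms whose feasible teams do not contain one another (Theorem 2). Over regular likelihood-ratio-monotone production functions, ignorance is asymptotically free exactly when the relevant teams form a matroid and the utility is invariant under exchanges. Otherwise its cost is an unbounded factor. There is no intermediate case.

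3) **Consequences for design.** For the review utility of [1], with reviews counted in order of quality, ignorance is free under per-business quotas. It can cost an unbounded factor when the budget is pooled across businesses.

Section II discusses earlier work and Section III sets up the model. Section IV presents a static allocation program and the online algorithm. Section V proves the two theorems, Section VI evaluates them on concrete platforms, and Section VII concludes.

## II. RELATED WORK

### A. Optimal Exploration

Lai and Robbins [2] found the optimal logarithmic regret for a known one-parameter family. Their result was extended to several plays [3] and to Bernoulli matroid bandits [4]. For nonlinear utilities and general distributions, [5] gives logarithmic regret without an optimal coefficient, and [6], [7] give nearly optimal worst-case rates.

Graves and Lai [8] expressed the optimal coefficient of a structured model as a semi-infinite program. Algorithms attaining it appear in [8]–[12]. They require parametric or finitely supported models, or regularity conditions on likelihood ratios and covering numbers. Nonparametric optimal policies are known for single plays when the arms do not constrain one another [13], [14]. General models for identification are treated in [15].

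Our algorithm combines several known devices. The pattern of allocating, testing and committing, with UCB as a fallback, is from [11]. Tracking cumulative allocations is from [16], and the use of convexity to handle nonunique allocations is from [17]. Universal tests in the weak topology go back to [18]. The new point is that closedness of the model can replace the conditions on likelihoods.

### B. Learning with an Unknown Family

Stein [19] asked when an unknown infinite-dimensional component costs nothing in estimation. For single-play bandits, Chan [20] and Baudry *et al.* [21] attain the Lai–Robbins bound in an unknown natural exponential family. We consider general monotone likelihood ratio families and general teams. To our knowledge, the selection problems that permit such adaptation have not been classified before. Our classification uses Gale's characterization of matroids [22], and an adjacent-transposition argument familiar from Coxeter matroid theory [23].

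## III. SYSTEM MODEL AND PROBLEM FORMULATION

There are $K$ workers and a family $\mathcal F$ of feasible teams. Every worker belongs to some team, and no team contains another. The budget constraint of [1] gives all teams of size $b$. Maximal affordable teams under unequal prices are another example. Logarithms are natural, and $Pu$ denotes $\int u\,dP$.

### A. Worker Model

When selected, worker $k$ delivers a performance with law $\nu_k$ on $[0,1]$, independently of other workers and of the past. The vector $\nu=(\nu_1,\dots,\nu_K)$ is an *instance*. Instances form a compact space under the metric
$$W(\nu,\lambda)=\max_k\int_0^1\big|\nu_k[0,x]-\lambda_k[0,x]\big|\,dx,$$
which metrizes weak convergence. A *model* is a set $\mathcal M$ of instances.

**Definition 1.** *(Stochastic Orders).* Write $P\preceq_{st}Q$ if $Pu\le Qu$ for all bounded nondecreasing $u$. This is FOSD. Write $P\preceq_{lr}Q$ if $P,Q$ have densities $p,q$ with respect to a common measure such that $p(x)q(y)\ge p(y)q(x)$ for all $x<y$.

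Both are partial orders preserved under weak limits, and $\preceq_{lr}$ implies $\preceq_{st}$ [24]. A mixture of two comparable laws lies between them. We consider three closed models:

- $\mathcal M_{all}$ contains all instances.
- $\mathcal M_{st}$ contains those totally ordered by $\preceq_{st}$.
- $\mathcal M_{lr}$ contains those totally ordered by $\preceq_{lr}$.

The ranking of the workers is unknown. The assumption of [1] yields $\mathcal M_{st}$ when effort and skill act through a single ability index. The model $\mathcal M_{all}$ also allows incomparable workers.

**Definition 2.** *(Regular Production Function).* A family $\mathsf P=(P_\theta)$ indexed by a compact interval is *regular* if it is weakly continuous and strictly increasing in $\preceq_{lr}$, and if $\mathrm{KL}(P_\theta\|P_{\theta'})$ is right-continuous in $\theta'$ for $\theta'>\theta$. The closed model $\mathcal M_{\mathsf P}$ consists of the instances $(P_{\theta_1},\dots,P_{\theta_K})$. Such an instance is *interior* if no $\theta_k$ is an endpoint.

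**Lemma 1.** *If $P\preceq_{lr}Q\preceq_{st}Q'$, then $\mathrm{KL}(P\|Q')\ge \mathrm{KL}(P\|Q)$.*

*Proof.* The ratio $g=p/q$ has a nonincreasing version with values in $[0,\infty]$. Let $g_M$ be its truncation to $[1/M,M]$. Then $Q'g_M\le Qg_M\le1+1/M$, so the variational inequality for relative entropy gives
$$\mathrm{KL}(P\|Q')\ge P\log g_M-\log Q'g_M\ge P\log g_M-1/M.$$
The negative part of $\log g$ is $P$-integrable. Hence the right side tends to $\mathrm{KL}(P\|Q)$ as $M\to\infty$. $\square$

### B. Platform Utility

Team $S$ has a known utility $v_S:[0,1]^S\to[0,1]$, continuous and strictly increasing in each coordinate. Its expectation $V_S(\nu)$ is continuous in $\nu$. It increases strictly when the law of a member increases strictly in $\preceq_{st}$.

**Definition 3.** *(Matroidal Platform).* A team is *relevant* if it is the unique best team at some instance of $\mathcal M_{lr}$. The platform is *matroidal* if both conditions below hold.

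1) The relevant teams are the bases of a matroid.

2) Whenever $S$ and $S-i+j$ are relevant, $v_{S-i+j}$ is obtained from $v_S$ by putting $x_j$ in place of $x_i$.

We call the second condition *exchange invariance*.

### C. Problem Formulation

For each task, a policy selects a team and observes the performance of each member. Let $T_S(n)$ count the selections of $S$ in $n$ tasks, and let $\Delta_S=\max_{S'}V_{S'}(\nu)-V_S(\nu)$. The regret is
$$R_\nu(n)=\sum_{S\in\mathcal F}\Delta_S\,\mathbb E_\nu T_S(n).$$
A policy is *consistent on* $\mathcal M$ if $R_\nu(n)=o(n^a)$ for all $\nu\in\mathcal M$ and $a>0$. It is *model-free* if it is consistent on $\mathcal M_{\mathsf P}$ for every regular $\mathsf P$. A platform that knows $\mathsf P$ needs consistency only on $\mathcal M_{\mathsf P}$. We compare the smallest coefficients of $\log n$ available under these two requirements.

## IV. ONLINE LEARNING ALGORITHM FOR WORKER SELECTION

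### A. Static Allocation

Let $\nu\in\mathcal M$ have a unique best team $B$. Define
$$\begin{aligned}
\mathrm{Alt}(\nu)&=\{\lambda\in\mathcal M:\lambda_k=\nu_k\text{ for }k\in B,\ B\text{ is not best under }\lambda\},\\
\mathrm{Alt}^+(\nu)&=\{\lambda\in\mathcal M:\lambda_k=\nu_k\text{ for }k\in B,\ B\text{ is not uniquely best under }\lambda\}.
\end{aligned}$$
For an allocation $\eta\in[0,\infty)^{\mathcal F}$, put $\bar\eta_k=\sum_{S\ni k}\eta_S$. With the convention $0\cdot\infty=0$, the Graves–Lai coefficient is
$$C_{\mathcal M}(\nu)=\inf\Big\{\sum_S\eta_S\Delta_S:\ \sum_k\bar\eta_k\mathrm{KL}(\nu_k\|\lambda_k)\ge1\ \text{ for all }\lambda\in\mathrm{Alt}(\nu)\Big\}.\tag{1}$$
Define $C^+_{\mathcal M}(\nu)\ge C_{\mathcal M}(\nu)$ in the same way using $\mathrm{Alt}^+(\nu)$. Both are finite by Pinsker's inequality, because all alternatives lie outside a neighborhood of $\nu$.

The following lower bound is standard [8]. We include the argument because divergences may be infinite here.

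**Lemma 2.** *For any model $\mathcal M$, every policy consistent on $\mathcal M$ satisfies $\liminf R_\nu(n)/\log n\ge C_{\mathcal M}(\nu)$.*

*Proof.* Let $N_k(n)$ count the selections of worker $k$, and put $Z=T_B(n)/n$. For $\lambda\in\mathrm{Alt}(\nu)$, the chain rule and data processing [25] give
$$\sum_k\mathbb E_\nu N_k(n)\,\mathrm{KL}(\nu_k\|\lambda_k)\ge\mathbb E_\nu Z\,\log\frac1{\mathbb E_\lambda Z}-\log2\ge(1-o(1))\log n.$$
The last step uses consistency at $\nu$ and at $\lambda$.

We may assume that the lower limit in the lemma is finite. Take a subsequence attaining it along which $\mathbb E_\nu T_S(n)/\log n\to\eta_S$ for all $S\ne B$, and set $\eta_B=0$. Then $\eta$ satisfies every constraint of (1) whose divergences are finite. Adding any $\epsilon>0$ to all coordinates satisfies the others. Let $\epsilon\to0$. $\square$

**Lemma 3.** *If $\mathcal M$ is $\mathcal M_{all}$, $\mathcal M_{st}$ or $\mathcal M_{lr}$, then $C^+_{\mathcal M}(\nu)=C_{\mathcal M}(\nu)$.*

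*Proof.* It suffices to show that a strictly positive $\eta$ feasible for (1) satisfies the constraint for each $\lambda\in\mathrm{Alt}^+(\nu)$. This is immediate if some divergence is infinite, so assume that all are finite.

Some $S\ne B$ has $V_S(\lambda)\ge V_B(\lambda)=V_B(\nu)>V_S(\nu)$. Thus $\lambda_k\ne\nu_k$ for some $k\in S\setminus B$. Since $\mathrm{KL}(\nu_k\|\lambda_k)$ is finite, $\lambda_k$ is not the point mass $\delta_1$.

In the ordered models, let $Q$ be the least member of $\{\lambda_1,\dots,\lambda_K,\delta_1\}$ strictly above $\lambda_k$. In $\mathcal M_{all}$, let $Q=\delta_1$. Replacing $\lambda_k$ by $(1-\epsilon)\lambda_k+\epsilon Q$ stays in the model and strictly raises $V_S$, so it produces a member of $\mathrm{Alt}(\nu)$. The divergence from $\nu_k$ grows by at most $-\log(1-\epsilon)$. Let $\epsilon\to0$. $\square$

### B. Online Learning Approach

Relative entropy is not weakly continuous, so empirical laws cannot simply be substituted into (1). We use continuous approximations and refine them slowly.

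Fix a dense sequence $u_1=0,u_2,\dots$ in $C[0,1]$ such that $u_j$ is $j$-Lipschitz. For example, list the rational piecewise linear functions and insert zero functions as needed. Set
$$D_J(P\|Q)=\max_{j\le J}\big(Pu_j-\log Qe^{u_j}\big).$$
This is nonnegative and jointly continuous. It increases to $\mathrm{KL}(P\|Q)$ by the Donsker–Varadhan formula $\mathrm{KL}(P\|Q)=\sup_{u\in C[0,1]}(Pu-\log Qe^u)$.

Let $\mathcal M$ be closed. The set $\mathcal A(S)$ of instances in $\mathcal M$ at which $S$ is not uniquely best is compact. For $w\in[0,\infty)^K$ and any instance $\mu$, define
$$\Gamma_J(S,w,\mu)=\min_{\lambda\in\mathcal A(S)}\sum_kw_kD_J(\mu_k\|\lambda_k),$$
with $\min\emptyset=\infty$. This quantity is nondecreasing in $J$ and $w$, and superadditive in $w$. The Lipschitz bounds give
$$\Gamma_J(S,w,\mu')\ge\Gamma_J(S,w,\mu)-J\|w\|_1W(\mu,\mu').\tag{2}$$

In Algorithm 1, $\hat\nu$ denotes the current empirical laws and $m$ the current vector of sample counts. Both use only the *exploration* tasks in lines 1 and 6.

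---

**Algorithm 1** ATC($\mathcal M$): allocate, test, commit

1. Select every team once, and set $z_S\leftarrow1$ for all $S$.
2. **for** epochs $r=1,2,\dots$ **do**
3. &emsp;Set $J=J_r=\lceil\log(r+1)\rceil$. Compute a best team $\hat B$ and the gaps $\hat\Delta_S$ under $\hat\nu$.
4. &emsp;Choose $\eta^r\in\{0,1/J,2/J,\dots,J\}^{\mathcal F}$ minimizing $\sum_S\eta_S\hat\Delta_S$ subject to $\Gamma_J(\hat B,\bar\eta,\hat\nu)\ge1+3/J$. If this is infeasible, set $\eta^r=0$.
5. &emsp;Set $z_S\leftarrow z_S+\eta^r_S+r^{-1/2}$ for all $S$.
6. &emsp;Select each $S$ until it has had $\lceil z_S\rceil$ exploration tasks. Update $\hat\nu$ and $m$.
7. &emsp;**if** $\Gamma_J(\hat B,m,\hat\nu)\ge r+r/J$, select $\hat B$ for $\lceil e^r\rceil$ tasks;
8. &emsp;**else** run a fresh copy of UCB1 for $\lceil e^r\rceil$ tasks, with teams as arms.
9. **end for**

---

The next lemma shows that finitely many test functions certify a nearly optimal allocation.

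**Lemma 4.** *Let $\mathcal M$ be closed and let $\nu\in\mathcal M$ have a unique best team $B$. For every $\epsilon>0$ there are $J$, $c>0$ and an allocation $\eta^\circ$ such that*
$$\sum_S\eta^\circ_S\Delta_S\le C^+_{\mathcal M}(\nu)+\epsilon,\qquad\Gamma_J(B,\bar\eta^\circ,\nu)\ge1+c.$$

*Proof.* Take a nearly optimal allocation for $C^+_{\mathcal M}(\nu)$ and multiply it by $1+2c$, with $c$ small enough to meet the cost bound. Let $\eta^{(J)}$ be this allocation with its $B$-coordinate replaced by $J$. The cost is unchanged.

The functions $h_J(\lambda)=\sum_k\bar\eta^{(J)}_kD_J(\nu_k\|\lambda_k)$ are continuous and nondecreasing in $J$. Fix $\lambda\in\mathcal A(B)$. If $\lambda$ agrees with $\nu$ on $B$, then $\lim_Jh_J(\lambda)\ge1+2c$. Otherwise the limit is infinite. The increasing open sets $\{h_J>1+c\}$ therefore cover the compact set $\mathcal A(B)$, so one of them contains it. Take $\eta^\circ=\eta^{(J)}$ for that $J$. $\square$

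## V. THEORETICAL REGRET ANALYSIS

### A. The Optimal Coefficient

**Theorem 1.** *Let $\mathcal M$ be a closed model.*

*(a) ATC($\mathcal M$) has regret $O(\log^2n)$ at every $\nu\in\mathcal M$. If $\nu$ has a unique best team, then*
$$\limsup_{n\to\infty}R_\nu(n)/\log n\le C^+_{\mathcal M}(\nu).$$

*(b) If $\mathcal M$ is $\mathcal M_{all}$, $\mathcal M_{st}$ or $\mathcal M_{lr}$ and $\nu\in\mathcal M$ has a unique best team, then $R_\nu(n)/\log n\to C_{\mathcal M}(\nu)$. No policy consistent on $\mathcal M$ has a smaller lower limit.*

*Proof.* Part (b) follows from (a) and Lemmas 2 and 3. In proving (a), constants may depend on $\nu$, the platform and the model. The first $n$ tasks are completed by the end of epoch $\ell=\lceil\log n\rceil$. We bound the regret from lines 7, 8 and 6 separately.

*Wrong commitments.* Suppose line 7 selects a suboptimal team in epoch $r$. Then $\nu\in\mathcal A(\hat B)$, so
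$$\sum_km_kD_{J_r}(\hat\nu_k\|\nu_k)\ge r+r/J_r.\tag{3}$$
Fix indices $j_1,\dots,j_K\le J_r$. For each exploration observation $X$ of worker $k$, form the factor $e^{u_{j_k}(X)}/\nu_ke^{u_{j_k}}$. The running product of these factors is a nonnegative martingale of mean one. By Ville's inequality, it ever reaches $e^x$ with probability at most $e^{-x}$.

A union bound shows that (3) has probability at most $J_r^Ke^{-r-r/J_r}$. The total expected regret of line 7 is therefore at most $\sum_r2J_r^Ke^{-r/J_r}<\infty$.

*Consistency.* On any fixed instance with rewards in $[0,1]$, UCB1 has regret $O(\log t)$ over $t\ge2$ rounds [26]. Line 8 thus costs $O(r)$ whenever it is used in epoch $r$. The first $\ell$ epochs contain $O(\ell J_\ell)$ exploration tasks. Hence $R_\nu(n)=O(\log^2n)$.

*Accuracy of estimates.* Now let $B$ be uniquely best, and fix $\epsilon>0$. Let $E_s$ be the event that both estimates used in epoch $s$ satisfy $W(\hat\nu,\nu)\le s^{-1/8}$. Every worker has at least $\sqrt s$ exploration observations at the start of that epoch.

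By the Dvoretzky–Kiefer–Wolfowitz inequality [27], an empirical distribution function based on $i$ samples has uniform error above $a$ with probability at most $2e^{-2ia^2}$. Consequently,
$$\mathbb P(E_s^c)\le2K\sum_{i\ge\sqrt s}e^{-2is^{-1/4}},\tag{4}$$
which decays faster than every power of $s$.

*Cost of exploration.* Take $\eta^\circ$ from Lemma 4. On $E_s$, for all $s$ beyond a deterministic threshold, we have $\hat B=B$. By (2), $\eta^\circ$ rounded up to the grid is then feasible in line 4. Also, $\hat\Delta_S/\Delta_S\to1$ uniformly on $E_s$ for each $S\ne B$. Thus, for large $s$, on $E_s$,
$$\sum_S\eta^s_S\Delta_S\le C^+_{\mathcal M}(\nu)+2\epsilon.\tag{5}$$
Applying (2) to the constraint in line 4 gives, under the same conditions,
$$\Gamma_{J_s}(B,\bar\eta^s,\nu)\ge1+\frac3{J_s}-K|\mathcal F|J_s^2s^{-1/8}\ge1+\frac2{J_s}.\tag{6}$$
The left side of (5) never exceeds $|\mathcal F|J_s$. By (4) and (5), exploration in the first $\ell$ epochs has expected regret at most
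$$\big(C^+_{\mathcal M}(\nu)+2\epsilon\big)\ell+O(\sqrt\ell).\tag{7}$$

*Use of the fallback.* Suppose that $r$ is large and that $E_s$ holds for all $\sqrt r\le s\le r$. At the test in epoch $r$, we have $m\ge\sum_{s\le r}\bar\eta^s$ and $\|m\|_1\le5K|\mathcal F|rJ_r$. Superadditivity, (6) and (2) yield
$$\Gamma_{J_r}(B,m,\hat\nu)\ge(r-\sqrt r)\Big(1+\frac2{J_r}\Big)-5K|\mathcal F|J_r^2r^{7/8}\ge r+\frac r{J_r}.$$
So the test passes. For large $r$, line 8 is therefore used with probability at most $\sum_{s\ge\sqrt r}\mathbb P(E_s^c)$, which decays faster than every power of $r$. Its total expected regret is finite.

Only (7) contributes at order $\log n$. Letting $\epsilon\to0$ completes the proof. $\square$

**Remark 1.** *For general closed models, $C^+_{\mathcal M}$ cannot be replaced by $C_{\mathcal M}$, whatever the algorithm.*

Select one of two Bernoulli workers, with utility equal to performance. Enumerate the rationals in $[0.4,0.6]$ as $p_1,p_2,\dots$. Let $\mathcal M$ contain the mean vectors $(p,0.1)$ and $(p,p)$ for $p\in[0.4,0.6]$, together with all $(p_j,p_j+1/(10j))$. This model is closed.

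At $(p,0.1)$, the coefficient $C_{\mathcal M}$ is zero for irrational $p$ and bounded away from zero for rational $p$. A consistent policy attaining it everywhere would exhibit this nowhere continuous function as a pointwise limit of the polynomials $p\mapsto R_{(p,0.1)}(n)/\log n$. Baire's theorem forbids this. A related obstruction for identification appears in [15].

### B. The Price of Not Knowing the Production Function

Suppose the platform is matroidal and $\nu\in\mathcal M_{lr}$ has a unique best team $B$. Call $k\notin B$ a *challenger* if $B-j+k$ is relevant for some $j\in B$. Let $\sigma(k)$ be such a $j$ with the lowest law, and put
$$I_k=\mathrm{KL}(\nu_k\|\nu_{\sigma(k)}).$$
Exchange invariance and the uniqueness of $B$ imply that $\nu_k$ is strictly below $\nu_{\sigma(k)}$. With $1/\infty=0$, define
$$\Lambda(\nu)=\min\Big\{\sum_S\eta_S\Delta_S:\ \eta\ge0,\ \bar\eta_k\ge1/I_k\text{ for every challenger }k\Big\}.\tag{8}$$

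**Theorem 2.** *(i) Suppose the platform is matroidal. For every regular $\mathsf P$ and every interior $\nu\in\mathcal M_{\mathsf P}$ with a unique best team, the model-free policy ATC($\mathcal M_{lr}$) satisfies*
$$\lim_{n\to\infty}\frac{R_\nu(n)}{\log n}=C_{\mathcal M_{\mathsf P}}(\nu)=\Lambda(\nu).$$
*Thus no policy consistent on $\mathcal M_{\mathsf P}$ does better. If every team is relevant, the same holds for ATC($\mathcal M_{st}$).*

*(ii) Suppose the platform is not matroidal. There is $c>0$ with the following property. For every $\epsilon>0$, there are a regular $\mathsf P$ and an interior $\nu\in\mathcal M_{\mathsf P}$ with a unique best team such that*
$$\limsup_{n\to\infty}\frac{R_\nu(n)}{\log n}\le\epsilon\quad\text{for ATC}(\mathcal M_{\mathsf P}),\qquad\liminf_{n\to\infty}\frac{R_\nu(n)}{\log n}\ge c\quad\text{for every model-free policy}.$$

The proof uses a dense set of instances that are easy to perturb. For a ranking $\pi$ of the workers, best first, let
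$$\Phi_\pi=\big\{\phi\in(C^1[0,1])^K:\ \phi'_{\pi(1)}>\dots>\phi'_{\pi(K)}\text{ on }[0,1]\big\}.$$
This set is open and convex. An instance is *smooth* if its laws have densities proportional to $e^{\phi_k}$ for some $\pi$ and some $\phi\in\Phi_\pi$. Adding $tx$ to $\phi_k$ strictly raises that law in $\preceq_{lr}$ if $t>0$, and strictly lowers it if $t<0$. We call this a *tilt*.

**Lemma 5.** *(a) Smooth instances are dense in $\mathcal M_{lr}$.*

*(b) A team is relevant if and only if it is best at some smooth instance. At every instance of $\mathcal M_{lr}$, some relevant team is best.*

*(c) Every smooth instance is an interior instance of a regular production function.*

The lemma is proved in Appendix A.

*Proof of Theorem 2(i).* Let $k$ be a challenger. Raising its parameter to any $\theta'>\theta_{\sigma(k)}$ makes $B-\sigma(k)+k$ better than $B$, and so gives an alternative in $\mathcal M_{\mathsf P}$. Letting $\theta'\downarrow\theta_{\sigma(k)}$ shows that every allocation feasible for (1) has $\bar\eta_k\ge1/I_k$. Hence
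$$\Lambda(\nu)\le C_{\mathcal M_{\mathsf P}}(\nu)\le C_{\mathcal M_{lr}}(\nu).\tag{9}$$

Now let $\lambda$ be an alternative in $\mathcal M_{lr}$. We claim that some challenger $k$ has $\lambda_k$ strictly above $\nu_{\sigma(k)}$. Suppose not, and weight each worker by its mean under $\lambda$. Since the laws are totally ordered, a larger weight means a strictly higher law, and equal weights mean equal laws.

We use two standard facts about matroids [28]. A basis has maximum weight if no single exchange increases its weight. Any two maximum-weight bases are joined by single exchanges through maximum-weight bases.

By our supposition, $B$ has maximum weight. By Lemma 5(b), some relevant team $S$ is best under $\lambda$. It too has maximum weight, since an exchange that increased its weight would increase its utility. Exchanges between maximum-weight bases swap workers with equal laws, so they preserve expected utility. Thus $V_B(\lambda)=V_S(\lambda)$, contradicting $\lambda\in\mathrm{Alt}(\nu)$. The claim follows.

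For the challenger in the claim, Lemma 1 gives $\mathrm{KL}(\nu_k\|\lambda_k)\ge I_k$. Every strictly positive allocation feasible for (8) is therefore feasible for (1) in $\mathcal M_{lr}$. Hence $C_{\mathcal M_{lr}}(\nu)\le\Lambda(\nu)$, and equality holds throughout (9). Theorem 1 and Lemma 2 give the result.

If every team is relevant, Lemma 5(b) is unnecessary. The rest of the argument uses only that $\lambda$ is totally ordered by $\preceq_{st}$, so it also applies to $\mathcal M_{st}$. $\square$

*Proof of Theorem 2(ii).* The first step shows that some smooth instance has two best teams. The second turns this tie into an unbounded gap.

**Step 1: If every smooth instance has a unique best team, the platform is matroidal.**

Under this hypothesis the best team is locally constant on the connected set $\Phi_\pi$. It is therefore a single team $B_\pi$. By Lemma 5(b), the relevant teams are exactly the teams $B_\pi$.

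Suppose that $i$ immediately precedes $j$ in $\pi$, and let $\pi'$ interchange them. Consider the *wall* of tuples with $\phi_i=\phi_j$ and all other inequalities strict. It lies in the closures of both $\Phi_\pi$ and $\Phi_{\pi'}$. By continuity,
$$V_{B_\pi}=V_{B_{\pi'}}\quad\text{throughout the wall.}\tag{10}$$

If some $k\notin\{i,j\}$ belonged to exactly one of the two teams, a small tilt of $\phi_k$ would violate (10). So the teams can differ only in $i$ and $j$. Neither properly contains the other, so they are equal or differ by exchanging $i$ and $j$.

In the latter case, tilt $\phi_i$ slightly upward from the wall. This enters $\Phi_\pi$ and favors the team containing $i$. Consequently,
$$B_\pi=B_{\pi'}\quad\text{or}\quad B_\pi=B_{\pi'}-j+i.\tag{11}$$
In particular, all relevant teams have the same size.

Fix $\pi$ and weights that are nonincreasing along $\pi$. Any other ranking can be sorted into $\pi$ by adjacent swaps, each promoting a worker over one of no greater weight. By (11), the weight of the associated team never decreases. Thus $B_\pi$ has maximum weight among relevant teams for all such weights at once.

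Gale's theorem [22], [23] states that a nonempty family of equal-size sets is the family of bases of a matroid if and only if, for every ranking, one member has maximum weight for all weights nonincreasing along that ranking. The relevant teams therefore form a matroid.

It remains to prove exchange invariance. Let $S$ and $S'=S-i+j$ be relevant. Rank $S\cap S'$ first, then $i$, then $j$, then the other workers. Using the indicators of $S$ and $S'$ as weights shows that $B_\pi=S$ and $B_{\pi'}=S'$.

Identify $x_j$ with $x_i$, and put $f=v_S-v_{S'}$. Fix a point $\phi$ of the wall and tilt each $\phi_k$, $k\in S$, while keeping $\phi_j=\phi_i$. By (10),
$$\int_{[0,1]^S}f(x)\exp\Big(\sum_{k\in S}\big(\phi_k(x_k)+t_kx_k\big)\Big)dx=0$$
for all small $t$. Differentiating at $t=0$ shows that the continuous function $f(x)\exp\sum_k\phi_k(x_k)$ is orthogonal to every polynomial. Hence $f=0$, which completes Step 1.

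**Step 2: A tie forces an unbounded gap.**

As the platform is not matroidal, Step 1 supplies a smooth instance $\mu$ with two best teams $B\ne S$. Relabel the workers so that $\phi_1'<\dots<\phi_K'$. Set $\phi_0=\phi_1-x$ and $\phi_{K+1}=\phi_K+x$, and let $\mu_{K+1}$ be the law associated with $\phi_{K+1}$.

Fix $a\in S\setminus B$. Replacing $\mu_a$ by $(\mu_a+\mu_{a+1})/2$ makes $S$ strictly better than $B$. Now tilt all workers outside $B$ slightly downward, keeping the same notation. Every other team contains such a worker, so $B$ becomes uniquely best. For a small enough tilt, the replacement still makes $S$ strictly better than $B$.

Interpolate $\phi_0,\dots,\phi_{K+1}$ linearly to obtain $\phi_\theta$ for $\theta\in[0,K+1]$. Let $P_\theta$ have density proportional to $e^{\phi_\theta}$, so that $\mu_k=P_k$. All these densities lie in $[1/A,A]$ for some $A$.

Choose $\rho\in(0,1)$ and $\gamma>0$ such that $B$ beats every other team by at least $2\gamma$ when each $k\notin B$ has parameter $k+\rho$ and each $k\in B$ has parameter $k$. By monotonicity, this margin persists when parameters outside $B$ are lowered.

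For $\delta>0$ and $L>0$, let $P^L_\theta$ have density proportional to
$$\exp\big(\phi_\theta(x)-L(\delta\theta-x)_+^2\big).\tag{12}$$
The exponent is jointly continuous and is $C^1$ in $x$. Its $x$-derivative is strictly increasing in $\theta$. Thus $\mathsf P^L=(P^L_\theta)$ is regular.

The new factor in (12) lies in $(0,1]$ and equals one outside $[0,\delta(K+1)]$. Hence $P^L_\theta$ is within total variation distance $A\delta(K+1)$ of $P_\theta$, uniformly in $L$ and $\theta$. Fix $\delta\le1/(2A(K+1))$ small enough that the following hold for every $L$, where $\nu^L=(P^L_1,\dots,P^L_K)$.

- Team $B$ beats every other team by at least $\gamma$ under $\mathsf P^L$ whenever $\theta_k=k$ on $B$ and $\theta_k\le k+\rho$ off $B$. This includes $\nu^L$.
- Team $S$ beats $B$ at the instance $\lambda^L$ obtained from $\nu^L$ by replacing $P^L_a$ with $(P^L_a+P^L_{a+1})/2$.

*Model-free policies.* The logarithmic derivative of the mixture density lies strictly between those of its components. So $\lambda^L$ is smooth, and by Lemma 5(c) it belongs to the model of some regular production function. It differs from $\nu^L$ only at $a\notin B$, and $\mathrm{KL}(\nu^L_a\|\lambda^L_a)\le\log2$.

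Apply Lemma 2 to the union of all models $\mathcal M_{\mathsf P}$ with $\mathsf P$ regular. Every feasible allocation has $\bar\eta_a\ge1/\log2$, and every team containing $a$ has gap at least $\gamma$. Every model-free policy therefore satisfies
$$\liminf_{n\to\infty}R_{\nu^L}(n)/\log n\ge c:=\gamma/\log2,$$
and $c$ does not depend on $L$.

*The informed policy.* Every member of $\mathrm{Alt}^+(\nu^L)$ in $\mathcal M_{\mathsf P^L}$ gives some $k\notin B$ a parameter $\theta>k+\rho$. On the interval $U=[\delta k,\delta(k+\rho/2)]$, formula (12) gives
$$P^L_k(U)\ge\frac{\delta\rho}{2A},\qquad P^L_\theta(U)\le2e^{-L\delta^2\rho^2/4}.$$
For large $L$, data processing yields
$$\mathrm{KL}(P^L_k\|P^L_\theta)\ge\kappa_L:=\frac{\delta\rho}{2A}\Big(\frac{L\delta^2\rho^2}4-\log2\Big)-\log2.$$
The allocation with all coordinates equal to $1/\kappa_L$ is then feasible. Hence
$$C^+_{\mathcal M_{\mathsf P^L}}(\nu^L)\le|\mathcal F|/\kappa_L\longrightarrow0\qquad(L\to\infty).$$
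Theorem 1(a) completes the proof. $\square$

## VI. PERFORMANCE EVALUATION

This section evaluates the coefficients analytically.

### A. Budgets and Diminishing Returns

Suppose that one continuous, strictly increasing function $v:[0,1]^K\to[0,1]$ values all outcomes, with unselected workers contributing performance zero. Call $v$ *submodular* if $v(x\vee y)+v(x\wedge y)\le v(x)+v(y)$.

**Corollary 1.** *In this setting every team is relevant, and the following hold.*

*(a) If $\mathcal F$ consists of all teams of size $b<K$, the platform is matroidal if and only if all $v_S$ are the same symmetric function of $b$ variables.*

*(b) If $v$ is symmetric, the platform is matroidal if and only if $\mathcal F$ is the family of bases of a matroid.*

*(c) If $v$ is symmetric and submodular and $\mathcal F$ is such a family, the coefficient in Theorem 2(i) is*
$$\Lambda(\nu)=\sum_{k\notin B}\frac{\Delta_{B-\sigma(k)+k}}{\mathrm{KL}(\nu_k\|\nu_{\sigma(k)})}.\tag{13}$$

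*Proof.* A team is uniquely best when its members always deliver 1 and all other workers deliver 0. So every team is relevant.

For (a), take $i,j\in S$ and $k\notin S$. Replace $i$ by $k$, then $j$ by $i$, then $k$ by $j$. This returns to $S$ with $i$ and $j$ transposed. Exchange invariance therefore makes $v_S$ symmetric, and all teams are connected by exchanges. The converse and (b) follow from Definition 3.

For (c), Brualdi's exchange theorem [28] gives, for any basis $S$, a bijection $\tau:S\setminus B\to B\setminus S$ such that each $B-\tau(k)+k$ is a basis. We have $\nu_k\preceq_{st}\nu_{\sigma(k)}\preceq_{st}\nu_{\tau(k)}$. Couple the performances so that $x_k\le x_{\tau(k)}$, independently across pairs.

By submodularity, lowering several coordinates loses at least the sum of the losses from lowering them singly. Thus
$$\Delta_S\ge\sum_{k\in S\setminus B}\Delta_{B-\tau(k)+k}\ge\sum_{k\in S\setminus B}\Delta_{B-\sigma(k)+k}.$$
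Multiplying by $\eta_S$ and summing shows that (8) is at least (13). Giving weight $1/I_k$ to each team $B-\sigma(k)+k$ attains it. $\square$

The experiments in [1] give the $j$-th review of a business weight $1/j$. Attach each worker to one business, count reviews in decreasing order of quality, and rescale the utility to $[0,1]$.

With a fixed quota for each business, the teams form a partition matroid and the utility is exchange invariant. Ignorance is then free.

Now pool a budget $2\le b<K$ across at least two businesses, one of which has at least two workers. Two perfect reviews of one business are worth less than two of different businesses. By Corollary 1(a) and Theorem 2(ii), ignorance can then cost an unbounded factor.

### B. Two Explicit Comparisons

*1) The value of the order.* Select one of two workers, with utility equal to performance. They deliver $h\le1/2$ with probabilities $0.6$ and $0.4$, and zero otherwise. By (13), ATC($\mathcal M_{st}$) has coefficient $h/\log1.5<2.5h$.

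In $\mathcal M_{all}$, mixing the weaker law with mass $h$ at 1 makes it best, at divergence at most $2h$. Every policy consistent on all bounded laws therefore has coefficient at least $0.1$. As $h\to0$, the order assumption is worth an unbounded factor.

*2) A four-worker failure.* Let performance be the fraction of $N$ independent questions answered correctly. Four workers have accuracies $0.1,0.3,0.5,0.9$. The teams are $\{1,4\}$ and $\{2,3\}$, and the utility is average performance. The gap is $0.1$.

If the binomial production function is known, an alternative must raise the two middle accuracies by at least $0.2$ in total. By Pinsker's inequality this costs divergence at least $0.04N$. The informed coefficient is thus at most $2.5/N$.

A model-free policy must also allow worker 3 to have law $\frac14\nu_3+\frac34\nu_4$. This alternative lies on the regular production function that joins consecutive laws by mixtures. It makes $\{2,3\}$ best and costs divergence at most $\log4$. The model-free coefficient is therefore at least $0.1/\log4>0.07$ for every $N$.

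## VII. CONCLUSION

For independent, stationary workers and known, continuous, strictly increasing utilities, we found the optimal logarithmic regret under stochastic order assumptions at instances with a unique best team. For regular production functions and teams that do not contain one another, knowledge of the production function is asymptotically unnecessary exactly on matroidal platforms. On all others it can be worth an unbounded factor. Algorithm 1 enumerates teams and optimizes over distributions, so efficient implementations and useful finite-horizon bounds are left open, as is strategic effort.

## APPENDIX A
## PROOF OF LEMMA 5

*(a)* Let $\lambda\in\mathcal M_{lr}$ be ordered by a ranking $\pi$. Define
$$G_h(x,y)=\frac{e^{-(x-y)^2/h}}{\int_0^1e^{-(z-y)^2/h}\,dz},\qquad f_k(x)=\int G_h(x,y)\,\lambda_k(dy).$$
Each $f_k$ is a positive $C^1$ density, and its law tends weakly to $\lambda_k$ as $h\to0$. Moreover,
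$$(\log f_k)'(x)=\frac2h\big(M_k(x)-x\big),$$
where $M_k(x)$ is the mean of $\lambda_k$ reweighted by $G_h(x,\cdot)$.

A common positive reweighting preserves $\preceq_{lr}$. So the means $M_k(x)$, and with them the logarithmic derivatives, are weakly ordered along $\pi$. Arbitrarily small tilts, strictly decreasing along $\pi$, make all the inequalities strict.

*(b)* Unique optimality is an open condition. By (a), a relevant team is therefore best at some smooth instance.

Conversely, suppose $S$ is best at a smooth instance. Tilt all workers outside $S$ slightly downward. This leaves $V_S$ unchanged and strictly lowers the value of every other team, so $S$ is relevant.

Finally, approximate any $\lambda\in\mathcal M_{lr}$ by a sequence of smooth instances. Some team is best at infinitely many of them. It is relevant, and by continuity it is best at $\lambda$.

*(c)* Label the workers so that $\phi_1'<\dots<\phi_K'$. Put $\phi_0=\phi_1-x$ and $\phi_{K+1}=\phi_K+x$, and interpolate linearly in $\theta\in[0,K+1]$. The normalized densities proportional to $e^{\phi_\theta}$ are positive and jointly continuous, and $\phi'_\theta$ is strictly increasing in $\theta$. They form a regular production function in which worker $k$ has the interior parameter $k$. $\square$
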